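# Minimality Limits Itself: A Sharp Threshold for Method-based Attacks on Tables with Independent Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anonymizer that publishes the best grouping satisfying a privacy requirement also reveals that every better grouping failed. This "minimality attack" has previously been bounded for particular algorithms and for algorithms with special symmetry. We bound it for *every* algorithm that returns the first feasible grouping in a ranking chosen without looking at the sensitive values. The class includes exact optimization of any such loss function, full-domain generalization, Mondrian and greedy grouping. We assume that individuals' sensitive values are independent, and our guarantees are averages over individuals and tables.

For ℓ-diversity we show that (a) if the probability of each sensitive value is below 1/ℓ by a constant factor, the attacker's gain from knowing the algorithm is exponentially small in the minimum group size, whatever the table size or ranking; (b) individuals whose probabilities break this margin add a term controlled by their excess; and (c) for identically distributed binary values and groups of one size, a multiple of ℓ, the worst-case fraction of individuals who force a change of grouping has an exact limiting formula. In the last setting the threshold is sharp: at frequency 1/ℓ, a greedy algorithm discloses almost all positive individuals with certainty, however large its groups. We also give bounds for t-closeness in variational distance to a public distribution, and for set-valued and graph data with independent entries.

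## 1. INTRODUCTION

A table is commonly anonymized by arranging its rows into groups and publishing the sensitive values of each group without saying who holds which. A requirement such as ℓ-diversity [15] keeps any one value from dominating a group. Among the groupings that meet the requirement, the publisher prefers the one that loses least information. Wong et al. [16] and Zhang et al. [18] observed that this preference leaks. An attacker who knows the algorithm can discard every table on which it would have found something better.

Cormode, Li, Li and Srivastava [4] asked how serious the leak is. They showed that some classes of algorithms are immune or nearly so. For one vulnerable algorithm, greedy grouping with binary ℓ-diversity, they proved that the attacker's confidence stays below e/ℓ. They expected most other algorithms to be less vulnerable, and argued that the attack matters less at larger parameters. They left open other algorithms, other requirements, and set-valued and graph data.

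Their analysis counts the inputs that lead to a given output. This is out of reach for a general optimizer, which may reject exponentially many overlapping groupings and may rearrange the whole table when one value changes. There is also reason to fear a chain reaction. A rejection can reveal that a tuple is sensitive. That tuple fills up another group, which rejects further tuples and reveals them in turn.

We determine when this reaction dies out. Suppose that the sensitive values are independent and identically distributed, and that each has probability at most λ/ℓ, with λ < 1. Suppose that group sizes are multiples of ℓ and at least mℓ. We prove that, for every ranking, the expected fraction δ of individuals whose value forces the algorithm off its first choice satisfies

$$\delta\le \frac{2(\lambda e^{1-\lambda})^m}{(1-\lambda)^2}.$$

Moreover, the expected fraction for whom knowledge of the algorithm multiplies the belief in the true value by e or more is at most 2eδ ln(2eℓ/δ).

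Neither bound involves the number n of rows, the number of attributes or the number of groupings examined. For m of order log n a union bound would suffice, since the top-ranked grouping is then usually feasible. Our bound holds for constant m, when that grouping may fail in a linear number of groups.

**Contributions and Organization.** Section 2 defines *minimal algorithms* and shows that standard methods are minimal.

Section 3 bounds the attacker's gain in terms of δ. It then reduces the task of bounding δ, for all rankings at once, to two inequalities about a single group. We solve these for ℓ-diversity with any number of values, and for t-closeness in variational distance. Rows must be independent but may have different distributions, so the sensitive attribute may be correlated with the identifying ones.

Section 4 solves the identically distributed binary case with groups of size mℓ. The worst value of δ on large tables is given by a finite analogue of Erlang's delay formula, and a greedy algorithm attains it. The same algorithm shows that the base λe^{1−λ} is best possible, and that no group size helps at λ = 1.

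Earlier work is discussed in Appendix A, and examples are in Appendix B. Proofs are in Appendices C and D.

## 2. MINIMAL ALGORITHMS AND THEIR ATTACKERS

### 2.1 Tables and Privacy Requirements

There are n tuples, whose quasi-identifiers (QIs) are fixed and public. Tuple v has a sensitive attribute (SA) value $X_v$ in a finite alphabet Σ. **Throughout, the $X_v$ are independent**, with laws $p_v$ known to the attacker.

A *grouping* is a family of disjoint groups of tuples. Tuples in no group are *suppressed*. The *release* consists of a grouping and the histogram of SA values in each group. For a histogram h, we write h + a and h − a for the results of adding and removing one copy of a.

A requirement specifies which histograms are *acceptable*. We consider two, stated for a group of size s.

**ℓ-diversity** [15]. Fix an integer ℓ ≥ 2 and a set S ⊆ Σ of sensitive values. We require $h_a\le\lfloor s/\ell\rfloor$ for all a ∈ S. The *simple* case is S = Σ. The *binary* case is Σ = {0,1} and S = {1}, where we speak of negative and positive tuples.

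**t-closeness** [12]. Fix a public distribution π and t ∈ (0,1]. We require $\sum_a(h_a-s\pi_a)_+\le ts$. This is variational distance, or Earth Mover's Distance with equal ground distances.

A grouping is *feasible* if all its groups have acceptable histograms. The empty grouping is always feasible.

### 2.2 Minimal Algorithms

**DEFINITION 1 (MINIMAL ALGORITHM).** *An algorithm is* minimal *if it returns the first feasible grouping in a list of candidates that ends with the empty grouping. The list may depend on the QIs and on random coins, but not on the SA values.*

The list need not be constructed explicitly. Sorting by any QI-based loss, with ties broken independently of the SA values, shows that exact optimizers are minimal. This covers local recoding. It also covers full-domain generalization, as in Incognito [10], when the feasible generalization of least loss is released. Several heuristics that optimize no stated objective are minimal too.

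**CLAIM 2.** *For either requirement, the greedy, randomized greedy and symmetric grouping algorithms of [4] are minimal. So is Mondrian [11], strict or relaxed, with any number of trial splits per group, provided that the splits and their order are determined by the QIs.*

A minimum group size can be imposed on any of these methods by discarding the options that create smaller groups. Methods that rank candidates using the SA values, for example by information gain, are outside the definition.

### 2.3 Measuring the Attack

As in [4], we compare two attackers. The *naive* attacker conditions the prior on the published histograms, treating the groups as if they had been fixed in advance. The *informed* attacker knows the algorithm and its coins, and also conditions on the algorithm having chosen this grouping. Call their posteriors N and I, with marginals $N_v$ and $I_v$.

For identically distributed rows, N arranges the values of each group uniformly at random. This is the random-worlds belief, and $N_v$ is then the published frequency distribution of v's group.

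**DEFINITION 3 (GAIN).** *The* gain *of the attack is $\Delta=\frac1n\,\mathbb E\,\mathrm{KL}(I\,\|\,N)$, measured in nats. Tuple v is* vulnerable *if $I_v(X_v)\ge e\,N_v(X_v)$. In the binary case, a positive tuple is* exposed *if $I_v(1)=1$.*

Under ℓ-diversity with identically distributed rows, a published tuple with a sensitive value is therefore either vulnerable or linked to that value with confidence below e/ℓ. Hiding the coins can only reduce Δ, by convexity of relative entropy.

## 3. ANALYSIS OF MINIMAL ALGORITHMS

### 3.1 First Choices

Seen from one tuple, with all other values fixed, a minimal algorithm has a simple form.

**DEFINITION 4 (BLOCKING).** *Given the values $x_{-v}$ of the other tuples, the* first choice *for v is the earliest candidate that is feasible for at least one value of v. Values for which it is feasible are* allowed, *and the others are* blocked. *Tuple v is blocked if its true value is. We write δ for the expected fraction of blocked tuples.*

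The algorithm outputs v's first choice exactly when v is not blocked. If the first choice suppresses v, no value is blocked. Otherwise, let y be the histogram of the other members of v's group in the first choice. Then a is allowed exactly when y + a is acceptable. We write $\beta_v(y)$ for the $p_v$-probability of the values blocked at y.

Let L ≥ 1 bound the number of values that can be blocked at once. We may take L = 1 in the binary case and L = |Σ| for t-closeness. For ℓ-diversity we may take L = 2ℓ, since $s/\lfloor s/\ell\rfloor<2\ell$ for s ≥ ℓ, and we only consider such sizes.

**THEOREM 5.** *For every minimal algorithm:*

1. *$\Delta\le\delta\ln(eL/\delta)$. This remains true if both attackers are also given any function of the SA values, which may be selected according to the published grouping.*
2. *The expected fraction of vulnerable tuples is at most eKΔ. Here K = 2 if the rows are identically distributed, and otherwise K is the largest candidate group size.*
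3. *For binary ℓ-diversity with $0<p_v(1)<1$ for all v, every exposed tuple is blocked.*

### 3.2 A Single-Group Criterion

It remains to bound δ. We know nothing about where a blocked tuple is sent, so we use an accounting argument that does not need to know. Each tuple receives a nonnegative credit. Unblocked outcomes alone give a tuple more than one unit in expectation when it is at risk of being blocked, while no acceptable group holds much more than one unit per member.

**LEMMA 6.** *Let c > 0, $\xi_v\ge0$ and $g:\Sigma\to[0,\infty)$. Suppose that for each candidate group size s there are credits r(y,a) ≥ 0 with the following properties.*

*(a) For every v, and every y of size s − 1 at which some value is allowed,*
$$\sum_{a\text{ allowed}}p_v(a)\,r(y,a)\ \ge\ 1+c\,\beta_v(y)-\xi_v .$$

*(b) For every acceptable h of size s,*
$$\sum_{a:\,h_a>0}h_a\,r(h-a,a)\ \le\ s+\sum_a h_a\,g(a).$$

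*Then every minimal algorithm with these group sizes has $c\,\delta\le\frac1n\sum_v\big(\xi_v+\mathbb E\,g(X_v)\big)$.*

### 3.3 ℓ-Diversity

Our main theorem follows by building the credits from a solution of the Stein equation for the Poisson distribution [2].

**THEOREM 7.** *Let m ≥ 1, 0 < λ < 1 and p > 0. Consider a minimal algorithm for ℓ-diversity in which every candidate group size s satisfies*
$$\lfloor s/\ell\rfloor\ge m\qquad\text{and}\qquad ps\le\lambda\lfloor s/\ell\rfloor .$$
*Let $\rho=\frac1n\sum_v p_v(S)$ and $\eta=\frac1n\sum_v\sum_{a\in S}(p_v(a)-p)_+$. Then*
$$\delta\ \le\ \frac{2}{(1-\lambda)^2}\Big(\rho\,(\lambda e^{1-\lambda})^m+\eta\Big).$$

If all sizes are multiples of ℓ, we can take p = λ/ℓ. For arbitrary sizes of at least mℓ, we can take $p=\frac{m}{m+1}\cdot\frac{\lambda}{\ell}$.

When no sensitive value has probability above p, we have η = 0, and Theorems 5 and 7 make the gain exponentially small in m. The term η covers tables in which some subpopulation has too much of a value. The algorithm may then have to react to the SA values at any group size. Even so, the expected number of blocked tuples exceeds the exponential term by at most a constant multiple of the total excess.

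**Application to set-valued data.** Suppose that individuals hold sets of sensitive items, with all individual–item indicators independent. Each item may be held by at most a 1/ℓ fraction of a group, and item counts are published per group. Treat each individual–item pair as a binary tuple, and each set G × {item} as a group. A ranking of groupings of individuals induces a ranking of these groupings, so Theorems 5 and 7 apply.

**Application to graphs.** Suppose that sensitive edges occur independently. A partition of the vertices divides the vertex pairs into blocks, one within each class and one between each two classes. Require edge density at most 1/ℓ in each block, and publish the edge counts. Treat pairs as tuples and blocks as groups. The theorems apply whenever the ranking ignores the sensitive edges and the blocks meet the size conditions.

### 3.4 t-Closeness

The attack on t-closeness was studied only experimentally in [4]. Here we use credits that favor the values a group is short of.

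**THEOREM 8.** *Consider a minimal algorithm for t-closeness, as defined in Section 2.1, whose candidate groups all have size at least $k\ge 8|\Sigma|/t^2$. Let η be the average over v of the variational distance between $p_v$ and π. Then*
$$\delta\ \le\ \frac{16}{t}\,e^{-t^2k/16}+\frac{24\,\eta}{t^2}.$$

Theorems 7 and 8 depend on the form of the requirement, and not only on how rarely a random group violates it. Appendix B gives a requirement that fails with exponentially small probability, yet lets a minimal algorithm expose almost all positives.

## 4. THE EXACT WORST CASE FOR BINARY VALUES

In this section the requirement is binary ℓ-diversity, and every candidate group has size k = mℓ. Each tuple is positive with probability p, where 0 < p ≤ 1/ℓ. Thus δ/p is the expected number of blocked tuples per expected positive.

### 4.1 An Erlang-Type Bound

Let $b_j=\Pr[\mathrm{Bin}(k-1,p)=j]$, and put
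$$\kappa=\frac{p(\ell-1)}{1-p},\qquad \theta=\frac{b_{m-1}}{b_0+\dots+b_{m-1}},\qquad C=\frac{\kappa\theta}{1-\kappa+\kappa\theta}.$$
Note that κ ≤ 1, with equality exactly when p = 1/ℓ.

**THEOREM 9.** *In this setting every minimal algorithm has δ ≤ pC. Hence the expected number of exposed tuples is at most Cpn.*

For ℓ = 6 and p = 0.03, the values of C at k = 6, 12, 18 and 30 are about 15.5%, 4.4%, 1.4% and 0.16%. As ℓ → ∞ with p = λ/ℓ, C tends to Erlang's probability of waiting in an m-server queue with utilization λ.

### 4.2 Deferred Grouping

The bound is attained by the algorithm in Figure 1, which we call Deferred Grouping (DG). It skips tuples that do not fit, in the spirit of one-dimensional heuristics such as that of [6]. It later uses the skipped tuples, m at a time, to seed new groups.

```
Input: tuples in a public order; parameters ℓ, m and k = mℓ
1. Q ← empty queue
2. repeat
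3.   if |Q| ≥ m, move the first m tuples of Q to a new group G;
       otherwise G ← ∅
4.   while |G| < k
5.     if all tuples have been read, suppress G and Q and stop
6.     read the next tuple v
7.     if v is positive and G has m positives, append v to Q;
         otherwise add v to G
8.   publish G
```
**Figure 1: Deferred Grouping**

**THEOREM 10.** *Fix ℓ, m and p as above, and let $\alpha=\mathbb E(\mathrm{Bin}(k,p)-m)_+/(1-p)$. DG is minimal. As n → ∞, it suppresses o(n) tuples in expectation, and δ → pC. The expected number of exposed tuples is at least*
$$\Big(\frac{\alpha}{\alpha+(1-\kappa)m}-o(1)\Big)\frac n\ell ,$$
*and the attacker can find this many in polynomial time.*

Let Λ(k) be the upper limit, as n → ∞, of the largest expected number of exposed tuples over all minimal algorithms, divided by pn.

**COROLLARY 11 (SHARP THRESHOLD).** *Fix ℓ and p, and let k range over the multiples of ℓ. If p < 1/ℓ, then*
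$$\Lambda(k)=e^{-kd+O(\ln k)},$$
*where d is the relative entropy of Bernoulli(1/ℓ) from Bernoulli(p). If p = 1/ℓ, then Λ(k) = 1 for every k.*

These results show that three features of Theorem 7 are necessary.

1. *The base of the exponential.* With p = λ/ℓ, we have $e^{-\ell d}\to\lambda e^{1-\lambda}$ as ℓ → ∞. No smaller base works for all ℓ.
2. *The term η.* Let the first fn tuples be positive with probability 1/ℓ, and the rest with probability λ/ℓ. Then η = f(1−λ)/ℓ. By Theorem 10 applied to the first part, DG exposes at least (1 − o(1))ηn/(1−λ) tuples in expectation, for every m.
3. *The averaging.* DG exposes some tuples with certainty at every group size. A bound below 1 for each individual and each release, like the e/ℓ bound of [4], cannot hold for all minimal algorithms.

## 5. CONCLUSIONS AND FUTURE WORK

For independent rows, the average effect of the minimality attack can be controlled without analyzing the optimizer. Under ℓ-diversity, it suffices to rank groupings without using the SA values, to keep a margin between the sensitive probabilities and 1/ℓ, and to impose a minimum group size that does not depend on n. Without the margin, large groups give no general protection.

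Our results bound what an attacker learns from the *method*. They do not limit what the published histograms reveal when combined with a strong prior [9]. It remains open to treat dependent rows, Earth Mover's Distance with a general ground metric, and reference distributions computed from the table. In the binary case we have found the exact rate of blocking but only the exponent of exposure, and an exact formula for Λ(k) is also open.

# APPENDIX

## A. EARLIER ATTACKS, DEFENSES AND TECHNIQUES

The usual response to the attacks of [16, 18] has been to redesign the algorithm. Examples are transparent ℓ-diversity [17], algorithm-safe publishing [8] and the k-jump strategy [13]. The closest work to ours is [4], which instead measures the attack on a vulnerable algorithm. These papers obtain guarantees for each individual and each release, for specific constructions or restricted classes. Our guarantee is an average, but covers all minimal algorithms. We know of no earlier bound for that class.

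Cohen [3] showed that minimal hierarchical anonymizers allow generalized QIs to be partly recovered on suitable distributions. His attack targets the attributes that determine the groups. In our model, as in [4], those attributes are already public, so the results do not conflict.

A minimal algorithm is a decision list. Lovett, Wu and Zhang [14] compress decision lists whose rules are short conjunctions, whereas each of our rules may read the entire table. Comparing an optimum with the optimum after one element is freed is the idea behind the sampling lemma of Gärtner and Welzl [5]. The entropy step in Theorem 5 is a form of Han's inequality [7]. The difference equation in Appendix C.4 comes from the Stein–Chen method [2]. What is new is the use of these tools, through Lemma 6, to control groups selected by an arbitrary ranking.

## B. EXAMPLES

**An exposed tuple.** Run DG with ℓ = 2 and m = 1 on tuples 1, 2, 3, 4 with values 1, 1, 0, 0. It publishes {1,3} and {2,4}, each with one positive. Tuple 2 would have been skipped only if both it and tuple 1 were positive.

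**A chain reaction.** Let p = 1/2 and k = 4m. Use the following requirement, which depends on the order of the tuples: if the first m members of a group are positive, all the others must be negative. A fixed group fails with probability below $2^{-m}$.

Seed groups as in DG, and complete each in the lexicographically first feasible way. A seeded round removes m tuples from the queue and adds 3m on average. On an infinite table, the queue reaches length m almost surely. Each time it does, it has a fixed positive probability of never falling below m again. From some point on, therefore, every positive is visibly skipped. Under ℓ-diversity a seeded round adds only κm tuples on average, which explains the threshold at κ = 1.

## C. PROOFS FOR GENERAL MINIMAL ALGORITHMS

We fix the coins throughout. Every bound is linear or concave in the quantities being averaged, so it survives averaging over the coins.

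### C.1 Proof of Claim 2

Consider a finite ordered tree, independent of the SA values, whose edges carry tests and whose leaves carry groupings. Suppose that an algorithm descends by always taking the first edge whose test passes, and always ends at a feasible grouping. Suppose also that:

(∗) if a leaf's grouping is feasible, then every test on the path to that leaf passes.

List the leaves from left to right. The path to any leaf before the one reached uses an edge whose test failed, so that leaf is infeasible by (∗). The algorithm is therefore minimal.

For greedy grouping, the options at a node are the prefixes of the remaining buckets, shortest first, followed by suppression of the remainder. A prefix passes if it is acceptable. It then becomes a published group, so (∗) holds. For the randomized version, draw the coin for each possible prefix in advance and delete the options at which the coin forces a merge.

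For Mondrian and symmetric grouping, the first step tests the whole table and suppresses it on failure. At later nodes the options are the trial splits of a current group, followed by leaving it whole. A split passes if all its parts are acceptable. For both requirements, a disjoint union of acceptable groups is acceptable. Each part is a union of final groups, so (∗) holds. □

### C.2 Proof of Theorem 5

**Part 1.** Let P be the output grouping. For a fixed grouping Γ, let $Z_\Gamma$ denote its histograms together with any additional information given to the attackers. On observing (Γ,z), the naive attacker conditions on $Z_\Gamma=z$, and the informed attacker conditions further on P = Γ. Hence
$$\mathrm{KL}(I\|N)=\ln\frac{1}{\Pr[P=\Gamma]}-\ln\frac{\Pr[Z_\Gamma=z\mid P=\Gamma]}{\Pr[Z_\Gamma=z]}.$$
The expectation of the last logarithm is an average of relative entropies, so it is nonnegative. Thus nΔ ≤ H(P).

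Write MI for mutual information. Since P is a function of X and the coordinates of X are independent,
$$H(P)=\sum_v \mathrm{MI}(X_v;P,X_{<v})\le\sum_v \mathrm{MI}(X_v;P,X_{-v})=\sum_v H(P\mid X_{-v}).$$
Given $X_{-v}$, the output is determined by whether v is blocked and, if so, by which of at most L values it has. Let $H_2$ be the binary entropy function. By concavity,
$$H(P)/n\le H_2(\delta)+\delta\ln L\le\delta\ln(eL/\delta).$$

**Part 2.** Fix a release. Under N, the groups and the suppressed tuples are mutually independent. For nonnegative functions $f_v$ we claim that
$$\mathbb E_N\prod_v f_v(X_v)\le\prod_v\big(\mathbb E_N f_v(X_v)^K\big)^{1/K}.\tag{1}$$
If K is the largest group size, this is Hölder's inequality in each group.

For identically distributed rows we use Theorem 1.1 of Carlen, Lieb and Loss [1]. It states that, for a uniform permutation σ of {1,…,s} and nonnegative functions $f_j$,
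$$\mathbb E\prod_j f_j(\sigma(j))\le\prod_j\big(\mathbb E f_j(\sigma(j))^2\big)^{1/2}.$$
Applied in each group, this gives (1) with K = 2.

Take $f_v=(I_v/N_v)^{1/K}$, so that the right side of (1) is 1. The variational inequality $\mathbb E_I F\le \mathrm{KL}(I\|N)+\ln\mathbb E_N e^F$, with $F=\sum_v\ln f_v(X_v)$, gives
$$\sum_v\mathrm{KL}(I_v\|N_v)\le K\cdot\mathrm{KL}(I\|N).$$
Now write
$$\mathrm{KL}(I_v\|N_v)=\sum_a\Big[I_v(a)\ln\frac{I_v(a)}{N_v(a)}-I_v(a)+N_v(a)\Big].$$
Every term is nonnegative. A term with $I_v(a)\ge eN_v(a)$ is at least $I_v(a)/e$, because ln u − 1 + 1/u increases for u ≥ 1. Given the release, $X_v$ has law $I_v$. So v is vulnerable with conditional probability at most $e\,\mathrm{KL}(I_v\|N_v)$. Sum over v and take expectations.

**Part 3.** Changing a positive to a negative preserves feasibility, so the value 0 is never blocked. Suppose that v is positive and unblocked in table x, and let $x^0$ be x with v made negative. Both tables produce the same grouping Γ. If Γ suppresses v, they produce the same release.

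Otherwise v's group contains a tuple u that is negative in x, since ℓ ≥ 2. Let x′ be $x^0$ with u made positive. The histograms of Γ are the same for x′ as for x. Every earlier candidate is infeasible for $x^0$, and hence for x′. So x′ produces the same release as x. In both cases v is negative in a table of positive posterior probability, and so is not exposed. □

### C.3 Proof of Lemma 6

If v is published in a group with histogram h, let $R_v=r(h-X_v,X_v)$. If v is suppressed, let $R_v=1$. By (b),
$$\sum_vR_v\le n+\sum_v g(X_v).$$

Condition on $X_{-v}$. This fixes v's first choice and leaves $X_v$ with law $p_v$. If the first choice suppresses v, then $R_v=1$ and v is not blocked. Otherwise let y be the histogram of the other members of v's first-choice group. For each allowed a, the outcome $X_v=a$ gives $R_v=r(y,a)$. All other outcomes give $R_v\ge0$. Using (a) and averaging over $X_{-v}$,
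$$\mathbb ER_v\ge1+c\Pr[v\text{ is blocked}]-\xi_v .$$
Sum over v and compare the two bounds. □

### C.4 Proof of Theorem 7

Put $\varepsilon=(\lambda e^{1-\lambda})^m/\lambda$ and $c=(1-\lambda)/(2\lambda)$. We first construct a function that measures how close a count is to its cap.

**LEMMA 12.** *Let M ≥ m be an integer and μ = λM. There is a nondecreasing function φ on {0,…,M} with φ(0) = 0, φ(M) = 1 and φ(j) ≤ j/M, such that for 1 ≤ j ≤ M,*
$$\mu\,\varphi(j)-j\,\varphi(j-1)\ \le\ \varepsilon j-c\mu\,\mathbf 1[j=M].\tag{2}$$

PROOF. Note that cμ = (M − μ)/2. If M = 1, then m = 1 and ε ≥ 1. Inequality (2) reads λ ≤ ε − (1−λ)/2, which holds.

Let M ≥ 2, and define
$$A_j=\int_0^\infty e^{-u}(1+u/\mu)^j\,du .$$
These numbers increase with j, and $A_0=1$. Integration by parts gives $A_j=1+(j/\mu)A_{j-1}$. Restricting the integral to u ≥ M − μ gives $A_j\ge\lambda^{-j}e^{-(1-\lambda)M}$. Since $\lambda e^{1-\lambda}<1$,
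$$\varepsilon_0:=\lambda/A_{M-2}\le(\lambda e^{1-\lambda})^M/\lambda\le\varepsilon .$$

Set $\varphi(j)=\varepsilon_0(A_j-1)$ for j < M, and φ(M) = 1. For 1 ≤ j < M, the recurrence gives
$$\varphi(j)=\frac jM\cdot\frac{A_{j-1}}{A_{M-2}}\le\frac jM,\qquad \mu\varphi(j)-j\varphi(j-1)=\varepsilon_0 j .$$
In particular φ(M−1) = (M−1)/M, and φ is nondecreasing.

At j = M, the left side of (2) is $\mu-M+1=\varepsilon_0M-\gamma$, where
$$\gamma=M-1-\mu\,(1-1/A_{M-2}).$$
Clearly γ ≥ M − 1 − μ. Also $\mu(1-1/A_j)\le j$ for all j: it is zero at j = 0, and equals $jA_{j-1}/A_j$ otherwise. Hence γ ≥ 1. Adding the two lower bounds gives γ ≥ (M − μ)/2, which proves (2). □

**The credits.** Fix a candidate size s. Let M = ⌊s/ℓ⌋, and take μ and φ from Lemma 12. For a histogram y of size at most s whose sensitive counts are at most M, define
$$W(y)=1-\frac\mu s\sum_{a\in S}\varphi(y_a),\qquad \zeta(y)=\frac\mu s\,\big|\{a\in S:y_a=M\}\big| .$$
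Since φ(j) ≤ j/M and φ(M) = 1,
$$1-\lambda\le W(y)\le1-\zeta(y).\tag{3}$$
Let $w(y,a)=1-\varphi(y_a)$ for a ∈ S, and w(y,a) = 1 otherwise. Set
$$r(y,a)=\frac{w(y,a)}{W(y)}+\frac{c\,\zeta(y)}{1-\zeta(y)} .$$

**Condition (a).** Let $\eta_v=\sum_{a\in S}(p_v(a)-p)_+$. Since p ≤ μ/s, every function f: S → [0,1] satisfies
$$\sum_{a\in S}p_v(a)f(a)\le\frac\mu s\sum_{a\in S}f(a)+\eta_v .$$
The blocked values are those a ∈ S with $y_a=M$, and w vanishes on them. Omitting the argument y, it follows that
$$\sum_{a\text{ allowed}}p_v(a)w(y,a)\ge W-\eta_v\qquad\text{and}\qquad\beta_v\le\zeta+\eta_v .$$
Therefore, by (3),
$$\begin{aligned}\sum_{a\text{ allowed}}p_v(a)r(y,a)&\ge1-\frac{\eta_v}{W}+\frac{c\zeta(1-\beta_v)}{1-\zeta}\\&=1+c\beta_v-\frac{\eta_v}W-\frac{c(\beta_v-\zeta)}{1-\zeta}\\&\ge1+c\beta_v-\frac{(1+c)\eta_v}{1-\lambda}.\end{aligned}$$
So (a) holds with $\xi_v=(1+c)\eta_v/(1-\lambda)$.

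**Condition (b).** Let h be acceptable and of size s, and let h(S) be its total sensitive count. In the sums below, a ranges over values with $h_a>0$. By (2) and φ(0) = 0,
$$\begin{aligned}\sum_a h_a\,w(h-a,a)&=sW(h)+\sum_{a\in S}\big[\mu\varphi(h_a)-h_a\varphi(h_a-1)\big]\\&\le sW(h)+\varepsilon h(S)-cs\,\zeta(h).\end{aligned}$$
We have W(h−a) ≥ W(h) and ζ(h−a) ≤ ζ(h). Using (3) again,
$$\sum_a h_a\,r(h-a,a)\le s+\frac{\varepsilon h(S)}{W(h)}-\frac{cs\,\zeta(h)}{W(h)}+\frac{cs\,\zeta(h)}{1-\zeta(h)}\le s+\frac{\varepsilon h(S)}{1-\lambda}.$$
So (b) holds with g = ε/(1−λ) on S and g = 0 elsewhere.

Lemma 6 now gives
$$\delta\le\frac{\varepsilon\rho+(1+c)\eta}{c(1-\lambda)}=\frac{2\rho(\lambda e^{1-\lambda})^m+(1+\lambda)\eta}{(1-\lambda)^2},$$
which implies the theorem. □

### C.5 Proof of Theorem 8

Fix a candidate size s ≥ k, and let q = |Σ|. Then q ≤ t²s/8 and ts ≥ 8. For histograms of size s or s − 1, write $D(y)=\sum_a(y_a-s\pi_a)_+$. Define the nondecreasing function
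$$\varphi(u)=\begin{cases}0,&u<ts/2,\\ \min\{1,\ e^{(t/8)(u+1-ts)}\},&u\ge ts/2 .\end{cases}$$

For y of size s − 1, put $z_a(y)=(s\pi_a-1-y_a)_+$ and $Z(y)=\sum_a z_a(y)$. Since $\sum_a(s\pi_a-y_a)_+=D(y)+1$, we have Z(y) ≥ D(y) − q. Whenever φ(D(y)) > 0, we have q ≤ (t/4)D(y), and so
$$Z(y)\ge(1-t/4)\,D(y)\ge3ts/8.\tag{4}$$
Abbreviating φ(D(y)) to φ, define
$$r(y,a)=1-\varphi+\Big(1+\frac t8\Big)\varphi\,\frac{z_a(y)}{\pi_aZ(y)} .$$
The last term is taken to be zero if φ = 0 or $z_a(y)=0$. By (4) and $z_a\le s\pi_a$, we have 0 ≤ r ≤ 3/t.

**Condition (a).** Suppose that some value is allowed at y, so that D(y) ≤ ts. Adding a value with $z_a(y)>0$ leaves D unchanged, so every such value is allowed. If φ < 1, then D(y) + 1 ≤ ts, and every value is allowed. In all cases,
$$\beta_v(y)\le\varphi\qquad\text{and}\qquad\sum_{a\text{ allowed}}\pi_a\,r(y,a)=1+\frac t8\,\varphi .$$
Replacing π by $p_v$ changes the sum by at most 3/t times their variational distance. Taking this amount as $\xi_v$, condition (a) holds with c = t/8.

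**Condition (b).** Let h be acceptable and of size s. Put D = D(h) and $d_a=(s\pi_a-h_a)_+$, so that $\sum_a d_a=D$. For $h_a>0$, we have D(h−a) ≥ D − 1 and $z_a(h-a)=d_a$. If also $d_a>0$, then D(h−a) = D.

When φ(D) > 0, the Cauchy–Schwarz inequality gives
$$\sum_{a:\,d_a>0}\frac{h_a}{s\pi_a}\,d_a=D-\sum_{a:\,d_a>0}\frac{d_a^2}{s\pi_a}\le D-\frac{D^2}s\le\Big(1-\frac t2\Big)D .$$
Together with (4), this yields
$$\begin{aligned}\frac1s\sum_a h_a\,r(h-a,a)&\le1-\varphi(D-1)+\frac{(1+t/8)(1-t/2)}{1-t/4}\,\varphi(D)\\&\le1-\varphi(D-1)+(1-t/8)\,\varphi(D).\end{aligned}$$
The same bound is immediate when φ(D) = 0.

If D − 1 ≥ ts/2, then $\varphi(D-1)\ge e^{-t/8}\varphi(D)$, and the right side is at most 1. Otherwise,
$$\varphi(D)\le e^{(t/8)(2-ts/2)}\le2e^{-t^2k/16}.$$
So (b) holds with the constant function $g=2e^{-t^2k/16}$. Lemma 6 completes the proof. □

## D. ANALYSIS OF THE BINARY CASE

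### D.1 Proof of Theorem 9

Choose v uniformly at random. For 0 ≤ j ≤ m, let $\sigma_j$ be the probability that v's first choice places it in a group with j other positives. Then $\delta=p\sigma_m$.

A negative tuple always gets its first choice. So the probability that v is negative and lies in a published group with j positives is $(1-p)\sigma_j$. Such a group has j positives and k − j negatives. Hence, for j ≥ 1, the probability that v is positive and lies in such a group is
$$(1-p)\,\sigma_j\,\frac j{k-j}=p\,\sigma_j\,\frac{b_{j-1}}{b_j}.\tag{5}$$

For 0 ≤ j < m, define $\psi(j)=\theta\,(b_0+\dots+b_j)/b_j$. Then ψ(0) = θ, ψ(m−1) = 1, and for 1 ≤ j < m,
$$\psi(j)=\theta+\psi(j-1)\,b_{j-1}/b_j .$$
The ratio $b_{j-1}/b_j$ increases with j. By induction ψ is increasing, so ψ ≤ 1.

Charge ψ(j−1) to each positive tuple in a published group with j positives, and nothing to other tuples. By (5), the recurrence, and the identity $b_{m-1}/b_m=1/\kappa$, the expected charge to v equals
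$$p\sum_{j<m}\sigma_j\big(\psi(j)-\theta\big)+p\,\sigma_m/\kappa .$$
On the other hand, an unblocked positive gets its first choice, and a blocked one is charged at most 1. So the expected charge is at most
$$p\sum_{j<m}\sigma_j\,\psi(j)+p\,\sigma_m .$$
Comparing the two expressions gives
$$\sigma_m\Big(\frac1\kappa-1\Big)\ \le\ \theta\sum_{j<m}\sigma_j\ \le\ \theta\,(1-\sigma_m).\tag{6}$$
This rearranges to $\sigma_m\le C$. The bound on exposure follows from Theorem 5(3). □

### D.2 Proof of Theorem 10

**Minimality.** The last tuple read in a completed round joins that round's group. The groups published so far therefore determine which tuples have been read. They also determine Q, which consists of the read but ungrouped tuples, in order.

At each round, take as options all completions of the prescribed seed to size k by unread tuples, in lexicographic order, followed by stopping. Lines 4–7 select the first feasible completion. If they run out of tuples, they have collected every unread negative and as many positives as are available and permitted, so no completion is feasible. Property (∗) of Appendix C.1 holds, so DG is minimal.

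**The queue.** Run DG on an infinite independent sequence, and let $q_i$ be the queue length after i rounds.

In an unseeded round, suppose that the first k tuples read include J positives. Then $(J-m)_+$ of them are deferred, leaving as many vacancies. Each vacancy must be filled by a negative, at an average cost of p/(1−p) further deferrals. The mean change in queue length is therefore α.

A seeded round removes m tuples from the queue and must find k − m negatives. Its mean change is
$$(k-m)\frac p{1-p}-m=-(1-\kappa)m\le0 .$$

The increments have bounded second moments, and their conditional mean is nonpositive whenever $q_i\ge m$. Hence $\mathbb Eq_{i+1}^2\le\mathbb Eq_i^2+O(1)$, so $\mathbb Eq_T^2=O(T)$.

Let U be the expected number of seeded rounds among the first T. Then
$$\alpha(T-U)-(1-\kappa)mU=\mathbb Eq_T=O(\sqrt T),$$
and therefore
$$U=\frac{\alpha T}{\alpha+(1-\kappa)m}-O(\sqrt T).\tag{7}$$

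The first T rounds read $kT+q_T$ tuples. Take $T=\lfloor(n-n^{2/3})/k\rfloor$. By Markov's inequality applied to $q_T^2$, these rounds fit within n tuples with probability $1-O(n^{-1/3})$. So DG suppresses o(n) tuples in expectation.

**Exposure.** The attacker recovers the order of the rounds by sorting the groups by their last tuple. Any tuple that precedes the last tuple of a group, but lies in neither that group nor an earlier one, was deferred and is positive. This identifies the m seeds of every seeded group. Their expected number is at least mU − o(n), and (7) gives the stated bound.

**Blocking.** Consider a positive tuple in a published group with fewer than m positives. Its round was unseeded and deferred nobody. Making the tuple negative changes no decision of DG, so the tuple is not blocked.

Every blocked tuple is thus either suppressed or charged exactly 1 in Appendix D.1. Since suppression has probability o(1), the first inequality in (6) is tight up to o(1). So is the second, because $(1-p)(1-\sum_{j\le m}\sigma_j)$ is the probability that v is negative and suppressed. Hence $\sigma_m\to C$. □

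### D.3 Proof of Corollary 11

Theorems 9 and 10 give
$$\frac1{p\ell}\cdot\frac{\alpha}{\alpha+(1-\kappa)m}\ \le\ \Lambda(k)\ \le\ C .$$
If p = 1/ℓ, then κ = 1 and both sides equal 1.

Suppose that p < 1/ℓ. Since $\alpha\ge\Pr[\mathrm{Bin}(k,p)=m+1]$, the left side is at least $\Pr[\mathrm{Bin}(k,p)=m+1]/(m+1)$. On the right, C ≤ κθ/(1−κ), and $\theta=(1+o(1))\,b_{m-1}$ by the law of large numbers. By Stirling's formula, both $\Pr[\mathrm{Bin}(k,p)=m+1]$ and $b_{m-1}$ equal $e^{-kd+O(\ln k)}$. □
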